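\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Entropy decay for networks with degenerate jumps]{Dimension-free entropy decay and concentration for subcritical spiking networks with degenerate jumps and bounded intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Galves--L\"ocherbach networks with unbounded potentials, with or without leak, whose intensity takes values in $[\delta,M]$, $\delta>0$, and whose out-degrees are at most $d$. In two regimes we prove that relative entropy decays exponentially and that the stationary spike trains satisfy an approximate Shearer inequality in space and time, with constants that do not depend on the number of neurons. In the first regime the synaptic weights are arbitrary, the intensity is nondecreasing, the in-degrees are also at most $d$, and $d(\sqrt M-\sqrt\delta)^2<\delta$. For large $d$ this condition is optimal for our main inequality up to a numerical factor. In the second regime the graph is arbitrary, the network is excitatory with weights small in $\ell^1$, and the intensity is the Laplace transform of a signed measure with a first moment. The entropy then relaxes in time $O(1+\log d)$, and this order cannot be improved. In both regimes the modified log-Sobolev inequality can fail. Two-level concentration inequalities follow.
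\end{abstract}

\maketitle

\section{Introduction}

Hodara and Papageorgiou \cite{H-P2} proposed to study the convergence to equilibrium and the concentration of the neural network of Galves and L\"ocherbach \cite{G-L} through functional inequalities. The process is not reversible, its invariant measure $\mu$ is not explicit, and its jumps are degenerate. The constants in \cite{H-P2}, and in the related papers \cite{H-P1,Pa}, involve the smallest atom of $\mu$ in a finite set of configurations. They deteriorate as the number $N$ of neurons grows, and the method requires the potentials to be constant between spikes.

The aim of this paper is to obtain inequalities that are uniform in $N$, at the level of entropy, and with a leak allowed. For bounded intensities, and under either of two explicit subcriticality conditions, we show that the semigroup $P_t$ satisfies
\[H(\nu P_t\,|\,\mu)\leq Cd^2e^{-ct}H(\nu\,|\,\mu)\]
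for every initial law $\nu$, where $d$ bounds the number of targets of a neuron. One of the two conditions puts no restriction on the signs or the sizes of the synaptic weights. Under the same conditions the stationary network concentrates like a system of independent neurons: if $g_i$ is any function of the spike train of neuron $i$ on a bounded time interval, then
\[\log \PP\big[e^{\sum_i g_i}\big]\leq \frac1C\sum_i\log\PP\big[e^{Cg_i}\big].\]
Here and below $\PP[\cdot]$ denotes the expectation under $\PP$.

\subsection{the neuroscience framework}

A neuron is described by its membrane potential, and emits spikes at a rate which is a function of that potential. A spike resets the potential of the emitting neuron and adds a synaptic weight to the potential of each of its targets. Between spikes the potential may stay constant, as in \cite{H-P2}, or relax towards a resting value, as in \cite{H-K-L}. The spike trains form a Hawkes process whose memory has variable length \cite{G-L,H-L}.

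In a large network each neuron is connected to a small fraction of the others, and single synapses need not be weak. One would therefore like to bound the relaxation time and the fluctuations in terms of local quantities only. Existence and uniqueness of the stationary regime have been obtained by coupling and by perfect simulation; see \cite{B-M,G-L,H-L,G-M}. These methods control a given finite group of neurons. Applied to the whole network through a union bound, they lose a factor $N$.

\subsection{the model}

Let $I=\{1,\dots,N\}$, and let $W_{k\to j}$ be real weights with $W_{k\to k}=0$. Let $\kappa\in\R$ and $\lambda\geq0$, and let $\phi$ be a Borel function with
\begin{equation}\label{phi}
0<\delta\leq\phi\leq M<\infty .
\end{equation}
The potentials $X_t=(X^1_t,\dots,X^N_t)$ form the Markov process with generator
\begin{equation}\label{gen}
\mathcal Lf(x)=\sum_{k}(\kappa-\lambda x^k)\partial_kf(x)+\sum_k\phi(x^k)\big[f(\Delta_kx)-f(x)\big],
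\end{equation}
where $(\Delta_kx)^k=0$ and $(\Delta_kx)^j=x^j+W_{k\to j}$ for $j\neq k$. The pure jump process corresponds to $\kappa=\lambda=0$. We write $S_t$ for the flow of $\dot x=\kappa-\lambda x$; it consists of increasing affine maps. The set of targets of $k$ is $O(k)=\{j:W_{k\to j}\neq0\}$, and $d\geq1$ is an integer with $|O(k)|\leq d$ for all $k$.

The process can be built from independent Poisson measures $\Pi^k$ of unit intensity on $\R\times[0,M]$. An atom $(t,z)$ of $\Pi^k$ is a spike of $k$ if $z\leq\phi(X^k_{t-})$. Atoms with $z\leq\delta$ are always spikes, and we call them spontaneous. If during a unit time interval every neuron has exactly one atom and all these atoms are spontaneous, the final state does not depend on the initial one. Hence there is a unique invariant measure $\mu$, and for fixed $N$
\begin{equation}\label{doeblin}
\sup_x\|P_t(x,\cdot)-\mu\|_{TV}\to0\quad\text{as }t\to\infty .
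\end{equation}
In the stationary process indexed by $\R$, the potential $X^j_t$ is a function of the spikes up to time $t$ of $j$ and of the neurons that target $j$.

We work under one of the following two hypotheses.

\medskip\noindent
\textbf{(H1)} \emph{Arbitrary weights.} The function $\phi$ is nondecreasing, every neuron is the target of at most $d$ neurons, and
\begin{equation}\label{H1}
d\,\big(\sqrt M-\sqrt\delta\big)^2<\delta .
\end{equation}

\noindent
\textbf{(H2)} \emph{Arbitrary graph.} We have $\kappa\geq0$ and $W_{k\to j}\geq0$, and the state space is $\R_+^N$. For a constant $\phi_\infty$, a signed measure $\sigma$ on $\R_+$ and a number $\varsigma<\infty$,
\[\phi(x)=\phi_\infty-\int e^{-\xi x}\sigma(d\xi),\qquad\int(2+\xi)\,|\sigma|(d\xi)\leq\varsigma,\]
and
\begin{equation}\label{H2}
\max_k\sum_jW_{k\to j}\leq\frac1{40}\Big(1+\frac{8\varsigma^2}{\delta^2}\Big)^{-2}.
\end{equation}

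Hypothesis (H2) allows the saturating intensities $\delta+ax/(1+bx)$ and the sigmoids $\delta+a(1-e^{-x})^n$, with any $a,b>0$, as well as mean field weights. Both hypotheses allow unbounded potentials. Neither covers the unbounded intensities $\phi(x)\geq cx$ considered in \cite{H-P2}.

From now on $C$ and $c$ denote positive constants that depend only on $(\delta,M,d)$ under (H1), and only on $(\delta,M,\varsigma)$ under (H2). They may change from line to line. In particular they never depend on $N$, $\kappa$, $\lambda$ or the values of the weights.

\subsection{Entropy and Poincar\'e type inequalities}

The relative entropy is $H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu$, and it is infinite unless $\nu\ll\mu$. We write $\nu_A$ for the marginal of $\nu$ on the coordinates in $A$. A \emph{packing} of a set is a finite family of weights $\theta_A\geq0$, indexed by finite subsets, with $\sum_{A\ni i}\theta_A\leq1$ for every point $i$. For a product measure $\mu$, Shearer's inequality states that $\sum_A\theta_AH(\nu_A|\mu_A)\leq H(\nu|\mu)$.

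Approximate forms of this inequality are known for Gibbs measures whose conditional laws are weakly dependent \cite{C-M-T,C-P,C-S}. Entropy decay without reversibility is known under curvature conditions that also involve the time-reversed chain \cite{C-M-S}, and local entropy methods apply when the invariant measure is a product \cite{M-T}. For \eqref{gen}, neither the conditional laws of $\mu$ nor the reversed dynamics is explicit. Our main result gives Shearer's inequality and entropy decay together.

\begin{theorem}\label{main}
Consider the network \eqref{phi}--\eqref{gen} under (H1) or (H2). For every packing $\theta$ of $I$, every probability measure $\nu$ and every $t\geq0$,
\begin{equation}\label{eqmain}
\sum_A\theta_A\,H\big((\nu P_t)_A\,\big|\,\mu_A\big)\leq Cd^2e^{-ct}H(\nu\,|\,\mu).
\end{equation}
In particular, $H(\nu P_t|\mu)\leq Cd^2e^{-ct}H(\nu|\mu)$.
\end{theorem}

The quantity $\mu(\Var_{P_t}f)$, where $\Var_{P_t}f=P_tf^2-(P_tf)^2$, is the one estimated from above in \cite{H-P2}. It turns out to control the full variance, uniformly in $N$.

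\begin{cor}\label{corvar}
Under the hypotheses of Theorem \ref{main}, for all $f\in L^2(\mu)$, $x$ and $t\geq 0$,
\[\Var_\mu(P_tf)\leq Cd^2e^{-ct}\Var_\mu(f),\qquad\|P_t(x,\cdot)-\mu\|_{TV}\leq CNe^{-ct}.\]
Moreover, $\Var_\mu(f)\leq2\mu(\Var_{P_t}f)$ for $t\geq C(1+\log d)$.
\end{cor}

Theorem \ref{main} rests on an inequality for the spike trains. Identify $(k,n)\in I\times\Z$ with the \emph{cell} $\{k\}\times(n-1,n]$. If $\QQ$ is a law of $N$ spike trains on $\R$ and $B\subset I\times\Z$, let $\QQ_B$ be the law of the spikes that fall in the cells of $B$.

\begin{theorem}\label{shearer}
Consider the network \eqref{phi}--\eqref{gen} under (H1) or (H2), and let $\PP$ be the law of its stationary spike trains. For every packing $\theta$ of $I\times\Z$ and every $\QQ$,
\[\sum_B\theta_B\,H(\QQ_B\,|\,\PP_B)\leq C\,H(\QQ\,|\,\PP).\]
\end{theorem}

Under (H2) this constant does not depend on the degrees at all.

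When the weights are unrestricted, the usual branching bound for a coupling requires $M/\delta-1$ to be of order at most $1/d$. Condition \eqref{H1} allows order $1/\sqrt d$. The next proposition shows that this is the true order, and that the prefactor in \eqref{eqmain} cannot be removed.

\begin{proposition}\label{sharp}
(a) Let $d$ be large enough, $\delta=1$ and $M=1+400/\sqrt d$. There is a family of networks which satisfy all of (H1) except \eqref{H1}, and for which \eqref{eqmain} does not hold with any common pair $C,c$.

(b) For every $n\geq1$ there is a network with $\phi\equiv\delta$ and $d=2n$, satisfying both (H1) and (H2), such that for all $t>0$
\[\sup_{\nu:\,0<H(\nu|\mu)<\infty}\frac{H(\nu P_t|\mu)}{H(\nu|\mu)}\geq\big(1-(1-e^{-\delta t})^n\big)^2 .\]
\end{proposition}

At $t=\delta^{-1}\log n$ the bound in (b) exceeds $1/3$. So $\log d$ is the right order of the worst relaxation time under (H2). For $n\geq2$ the bound is $1-O(t^2)$ as $t\to0$. Therefore the inequality $H(\nu P_t|\mu)\leq e^{-ct}H(\nu|\mu)$, which is the integrated form of the modified log-Sobolev inequality, fails for every $c>0$ in a network of five neurons. Theorem \ref{main} cannot be reached by that route.

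\subsection{Concentration and Talagrand type inequalities}

By the duality of Carlen and Cordero-Erausquin \cite{C-C}, the two theorems give versions of Finner's inequality \cite{F} for product measures.

\begin{theorem}\label{finner}
Consider the network \eqref{phi}--\eqref{gen} under (H1) or (H2). Let $B_1,\dots,B_n$ be finite sets of cells such that no cell lies in more than $r$ of them, and let $g_i$ be a real measurable function of the spikes in $B_i$. Then, with $K=Cr$,
\begin{equation}\label{eqfinner}
\log\PP\big[e^{\sum_ig_i}\big]\leq\frac1K\sum_i\log\PP\big[e^{Kg_i}\big].
\end{equation}
The same holds for $\mu$, with $K=Cd^2r$, if the $B_i$ are sets of neurons and $g_i$ is a function of the potentials in $B_i$.
\end{theorem}

Hence the Chernoff bounds for sums of independent variables remain valid, with the exponent divided by $K$. We record two cases. The second concerns the total potential, for which \cite{H-P2} states an exponential tail with constants depending on $N$.

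\begin{cor}\label{bern}
Under the same hypotheses, let $\mathcal N$ be the number of spikes in a given set of $n\geq 1$ cells. For every $u>0$,
\[\PP\big(|\mathcal N-\PP[\mathcal N]|\geq u\big)\leq2\exp\big(-c\min\{u^2/n,\,u\}\big).\]
If $b>0$ satisfies $\delta b\geq2|\kappa|+4M\max_j\sum_k|W_{k\to j}|$, then
\[\mu\Big(\Big|\sum_j\big(x^j-\mu(x^j)\big)\Big|\geq u\Big)\leq2\exp\Big(-\frac c{d^2}\min\Big\{\frac{u^2}{Nb^2},\frac ub\Big\}\Big).\]
\end{cor}

The proofs use three existing ideas. Evans and Schulman \cite{E-S}, and later Polyanskiy and Wu \cite{P-W}, bound the information that crosses a noisy circuit by a percolation estimate. This is the origin of the square in \eqref{H1}, but on its own such a bound grows with the width $N$. Lacker \cite{La} and Lacker, Yeung and Zhou \cite{L-Y-Z} derive hierarchies of inequalities for marginal entropies of diffusions, and \cite{L-Y-Z} solves them with a dual growth process. Finally, as in Lehec \cite{Le}, we write an entropy as the cost of a control.

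The degenerate jumps obstruct a direct combination of these ideas. A potential can store an arbitrarily large entropy, while the control can prevent its reset at a bounded cost per unit time. A hierarchy built on marginals therefore never forgets. We build it instead on noisy measurements of the potentials. These are accurate enough to predict the spikes, and noisy enough for the cost of preventing a reset to pay for the information they hold.

The paper is organised as follows. Section \ref{secent} begins with a Lyapunov inequality for the dual chain. A local entropy inequality is proven in section \ref{seclocal} and the hierarchy in section \ref{sechier}. They are combined in section \ref{secend}. Concentration is treated in section \ref{seccon}, and Proposition \ref{sharp} in section \ref{secsharp}.

\section{proof of the entropy inequalities}\label{secent}

We first define the dual chain. Its state is a vector $m\in\{0,1,\dots,\infty\}^I$, where $m_j$ will be the accuracy with which neuron $j$ is measured. Its generator $\G_\Sigma$ depends on a set $\Sigma\subset I$, which will be the set of neurons whose spikes are being recorded. We use the conventions $\infty+1=\infty$ and $0\cdot\infty=0$.

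Under (H1), use \eqref{H1} to fix $\eta\in(0,1)$ and $\gamma$ such that
\[\epsilon:=(1+\eta)^2\Big(\sqrt{(1+\eta)M}-\sqrt{(1-\eta)\delta}\Big)^2\quad\text{satisfies}\quad d\epsilon<\gamma<\delta,\]
and put $\Lambda=8M/\eta\geq\epsilon$. Let $v_k=1$ if $k\in\Sigma$ or if $m_j\geq1$ for some $j\in O(k)\cup\{k\}$. Otherwise let $v_k=0$. Every $k$ performs the following transitions.
\begin{itemize}
\item[(i)] At rate $\gamma$, $m_k$ is set to $0$.
\item[(ii)] At rate $\Lambda v_k$, all the nonzero $m_j$ with $j\in O(k)$ increase by one.
\item[(iii)] At rate $\epsilon v_k$ if $m_k=0$, and at rate $\Lambda$ if $m_k\geq1$, the move (ii) is made and in addition $m_k$ increases by one.
\end{itemize}

Under (H2), put $\eta=1$ and $\gamma=\delta/2$. Let $v_k=1$ if $k\in\Sigma$ or $m_k\geq1$. Otherwise let $v_k=\min\{1,\sum_jW_{k\to j}m_j\}$. The transitions are (i) and the following one.
\begin{itemize}
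\item[(iv)] At rate $8\varsigma\delta^{-1}v_k\,|\sigma|(d\xi)$, $m_k$ increases by $1+\lceil\xi\rceil$.
\end{itemize}

In both cases the total rate is bounded, so $1+h\G_\Sigma$ is a Markov kernel for small $h$. We also set
\[G_k(m)=\1_{k\in\Sigma}+\begin{cases}m_k^2+\sum_{j\in O(k)}m_j^2&\text{under (H1)},\\ m_k+\sum_jW_{k\to j}m_j&\text{under (H2)}.\end{cases}\]

\begin{Lemma}\label{lyap}
There is a function $V$, with $V(0)=V(\infty)=0$ and $V\geq1$ elsewhere, and there are numbers $\vartheta\in(0,\gamma]$ and $\Theta_{kj}\geq0$ with $\sum_j\Theta_{kj}\leq\vartheta-c$, such that $V_k=V(m_k)$ satisfies
\[\G_\Sigma V_k\leq-\vartheta V_k+\sum_j\Theta_{kj}V_j+C\Big(\1_{k\in\Sigma}+\sum_{j\in O(k)}\1_{m_j=\infty}\Big).\]
If all the $m_j$ are finite, then also $G_k\leq C(\1_{k\in\Sigma}+V_k+\sum_j\Theta_{kj}V_j)$.
\end{Lemma}

\begin{proof}
If $m_k=\infty$ then $\G_\Sigma V_k=0$, so we may assume $m_k<\infty$.

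Under (H1) take $V(n)=1+\rho n^2$ for $1\leq n<\infty$. If $m_k\geq1$, it increases at total rate at most $3d\Lambda$, and each increase adds $\rho(2m_k+1)\leq2\sqrt\rho\,V_k$ to $V_k$. Thus $\G_\Sigma V_k\leq-\vartheta V_k$ with $\vartheta=\gamma-6d\Lambda\sqrt\rho$. If $m_k=0$, then $\G_\Sigma V_k=\epsilon(1+\rho)v_k$. Take $\Theta_{kj}=\epsilon(1+\rho)\1_{j\in O(k)}$, with $\rho>0$ so small that $d\epsilon(1+\rho)<\vartheta$.

Under (H2) put $\chi=\delta+8\varsigma^2/\delta$ and $V(n)=n+4\chi/\delta$ for $1\leq n<\infty$. Both the total rate of (iv) and the mean increase of $m_k$ per unit time are at most $\chi v_k$. If $m_k\geq1$, then $\G_\Sigma V_k\leq\chi-\frac\delta2V_k\leq-\frac\delta4V_k$. If $m_k=0$, then $\G_\Sigma V_k\leq\chi(1+4\chi/\delta)v_k\leq5\chi^2v_k/\delta$. Take $\vartheta=\delta/4$ and $\Theta_{kj}=5\chi^2W_{k\to j}/\delta$. By \eqref{H2}, $\sum_j\Theta_{kj}\leq\delta/8$.

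In both cases the bound on $G_k$ follows from the choice of $V$ and $\Theta$.
\end{proof}

\subsection{the local entropy inequality}\label{seclocal}

For $a\geq0$ and $b>0$ let
\begin{equation}\label{ell}
\ell(a|b)=a\log\frac ab-a+b=\sup_{z\in\R}\big\{az-b(e^z-1)\big\}.
\end{equation}
This function is jointly convex and homogeneous of degree one.

\begin{Lemma}\label{scalar}
Let $0<\eta\leq1$, $a\geq0$ and $p,q,u>0$.

(a) If $q/p\leq e^R$ with $R\geq0$, then
$\ell(a|p)\leq(1+\eta)\ell(q|p)+\big(1+\frac{2+R}\eta\big)\ell(a|q)$.

(b) If $p,q\leq M$, then
$\ell(uq|p)\leq(1+\eta)u\,\ell(q|p)+\frac{4M}\eta\ell(u|1)$.
\end{Lemma}

\begin{proof}
(a) With $z=\log(q/p)$ we have $\ell(a|p)=\ell(a|q)+\ell(q|p)+(a-q)z$. Put $G=(2+R)/\eta$, so that $z/G\leq1$. By \eqref{ell}, and since $e^y-1-y\leq y^2$ for $y\leq1$,
\[(a-q)z\leq G\,\ell(a|q)+qz^2/G.\]
Finally $\ell(q|p)=q(z-1+e^{-z})\geq qz^2/(2+z_+)$, so the last term is at most $\eta\,\ell(q|p)$.

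(b) We have $\ell(uq|p)=u\ell(q|p)+q\ell(u|1)+(q-p)(u-1)$. The identity $u-1=2\sqrt u(\sqrt u-1)-(\sqrt u-1)^2$ gives
\[(q-p)(u-1)\leq\eta u\frac{(q-p)^2}{2M}+\Big(\frac{2M}\eta+M\Big)(\sqrt u-1)^2.\]
It remains to use $(q-p)^2\leq2M\ell(q|p)$ and $(\sqrt u-1)^2\leq\ell(u|1)$.
\end{proof}

Let $\PP$ and $\QQ=F\PP$ be probability measures with $\log F$ bounded. For a random variable $Z$, put
\[f_Z=\PP[F\,|\,Z],\qquad D(Z)=\QQ[\log f_Z].\]
Thus $D(Z)$ is the relative entropy between the two laws of $Z$. For every function $g$ of $Z$ with $\log g$ bounded,
\begin{equation}\label{var}
\QQ[\log g]-\PP[g]+1\leq D(Z),\quad\text{with equality for }g=f_Z .
\end{equation}
In the next lemma, $Z$ and $Z'$ stand for an observation without and with one extra spike. The rate of that spike is $a$ under $\QQ$ and $\varphi$ under $\PP$.

\begin{Lemma}\label{local}
Let $\tilde Z=(Z,Z')$, and suppose that $|\log(f_{Z'}/f_Z)|\leq R$ and $f_{\tilde Z}\leq e^Rf_Z$. Let $g$ be a function of $Z'$ with $\log g$ bounded, and let $a\geq0$ and $\varphi\in[\delta,M]$ be bounded random variables. Define
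\[\T(a,\varphi)=\QQ\Big[a\log\frac g{f_Z}\Big]-\PP\big[\varphi(g-f_Z)\big],\qquad J(\psi)=\QQ\Big[\ell\big(\QQ[\psi|\tilde Z]\,\big|\,\PP[\psi|\tilde Z]\big)\Big].\]
Then for $0\leq\gamma_0<\delta$ and $0<\eta\leq1$,
\begin{align*}
\T(a,\varphi)\leq{}&\gamma_0\big(D(Z')-D(Z)\big)+\frac{8M}\eta\big(D(\tilde Z)-D(Z)\big)\\
&+(1+\eta)^2J(\varphi-\gamma_0)+C_1(1+R)\,\QQ[\ell(a|\varphi)],
\end{align*}
where $C_1$ depends only on $\delta,M,\gamma_0,\eta$.
\end{Lemma}

\begin{proof}
Put $a_1=\min\{a,\gamma_0\}$, $a_2=a-a_1$ and $\varphi_2=\varphi-\gamma_0$. By linearity, $\T(a,\varphi)=\T(a_1,\gamma_0)+\T(a_2,\varphi_2)$.

The first term vanishes if $\gamma_0=0$. Otherwise write $g=f_{Z'}e^z$. Since $\PP[g]=\QQ[e^z]$ and $\PP[f_Z]=1$,
\begin{align*}
\T(a_1,\gamma_0)&=\QQ\big[a_1\log(f_{Z'}/f_Z)\big]+\QQ\big[a_1z-\gamma_0(e^z-1)\big]\\
&\leq\gamma_0\big(D(Z')-D(Z)\big)+\QQ\big[R(\gamma_0-a_1)+\ell(a_1|\gamma_0)\big].
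\end{align*}
The last integrand is zero if $a\geq\gamma_0$. If $a<\gamma_0$ it is at most $(1+R)\gamma_0$, while $\ell(a|\varphi)\geq\ell(\gamma_0|\delta)>0$. It is therefore bounded by a constant times $(1+R)\ell(a|\varphi)$.

For the second term let $u=f_{\tilde Z}/f_Z$, $\hat a=\QQ[a_2|\tilde Z]$, $q=\QQ[\varphi_2|\tilde Z]$ and $p=\PP[\varphi_2|\tilde Z]$. With $z=\log(g/f_Z)$, \eqref{ell} gives
\[\T(a_2,\varphi_2)=\PP\big[f_Z\,(u\hat az-p(e^z-1))\big]\leq\PP\big[f_Z\,\ell(u\hat a|p)\big].\]
We have $uq/p\leq e^{R'}$ with $R'=R+\log\frac M{\delta-\gamma_0}$. Parts (a) and (b) of Lemma \ref{scalar}, applied in turn, give
\[\ell(u\hat a|p)\leq(1+\eta)^2u\,\ell(q|p)+\frac{8M}\eta\ell(u|1)+\Big(1+\frac{2+R'}\eta\Big)u\,\ell(\hat a|q).\]
Integrate against $f_Z\PP$. We have $\PP[f_Zu\,\ell(q|p)]=J(\varphi_2)$ and $\PP[f_Z\ell(u|1)]=D(\tilde Z)-D(Z)$. By Jensen's inequality, $\PP[f_Zu\,\ell(\hat a|q)]\leq\QQ[\ell(a_2|\varphi_2)]$. Finally, the ratio $\ell(a_2|\varphi_2)/\ell(a|\varphi)$ is bounded on $\R_+\times[\delta,M]$: it extends continuously to $a=\varphi$ and tends to $1$ uniformly as $a\to\infty$.
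\end{proof}

\subsection{a hierarchy for noisy measurements}\label{sechier}

A \emph{probe} is a Markov kernel applied to the potential of one neuron. We define increasing classes of probes $\K_n$, $0\leq n\leq\infty$. The class $\K_\infty$ consists of all probes, the identity included. For finite $n$ the definition depends on the hypothesis.

Under (H1), put $L=2+\log\frac{2M}{\eta(\delta-\gamma)}$. A kernel $K$ from $\R$ to a finite set belongs to $\K_n$ if it is constant on each piece of a partition of $\R$ into at most $2^n$ intervals, and
\[K(x,y)\leq e^{Ln^2}K(x',y)\quad\text{for all }x,x',y.\]

Under (H2), an element of $\K_n$ is a finite family of conditionally independent bits, the $i$-th of which equals $1$ with probability
\[\tfrac34-\tfrac12b_ie^{-\xi_ix},\qquad\text{where }0\leq b_i\leq1,\quad\xi_i\geq0,\quad\sum_i(1+\xi_i)\leq n.\]

In both cases the probes in $\K_0$ carry no information, and $\K_n$ is stable under composition with $S_t$, $t\geq0$. Under (H1) it is stable under all increasing affine maps.

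Measuring independently with and without an incoming spike would double the logarithm of the likelihood ratio. The following coupling avoids this.

\begin{Lemma}\label{couple}
Assume (H1). Let $K\in\K_n$ with $1\leq n<\infty$, and let $w\in\R$. There is $\tilde K\in\K_{n+1}$ such that $\tilde K(x,\cdot)$ is a coupling of $K(x,\cdot)$ and $K(x+w,\cdot)$ for every $x$.
\end{Lemma}

\begin{proof}
Let $\bar K$ be the average of the values of $K$ over the pieces of its partition, and let $\tau=e^{-Ln^2}\leq\frac12$. Then $\tau\bar K\leq K(x,\cdot)\leq2^n\bar K$. Put $K_1=(K-\tau\bar K)/(1-\tau)$ and
\[\tilde K(x,\cdot)=\tau\,\bar K\otimes\bar K+(1-\tau)\,K_1(x,\cdot)\otimes K_1(x+w,\cdot).\]
This kernel has the right marginals and is constant on the pieces of a partition into at most $2^{n+1}$ intervals. It lies between $\tau\bar K\otimes\bar K$ and $3\cdot4^n\bar K\otimes\bar K$, and $3\cdot4^n/\tau\leq e^{L(n+1)^2}$.
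\end{proof}

Now let $\PP$ be the law of the network on a time interval $[t_0,T]$, with any initial distribution. The filtration is generated by $X_{t_0}$ and the spikes. Let $\QQ=F\PP$ with $\log F$ bounded. By Girsanov's theorem for point processes \cite{Br}, under $\QQ$ neuron $k$ spikes with a predictable intensity $a_k(s)$. This intensity is bounded, because $a_k(s)/\phi(X^k_{s-})$ is the factor by which a spike of $k$ at time $s$ multiplies the density martingale. Moreover,
\begin{equation}\label{cost}
H(\QQ|\PP)=D(X_{t_0})+\sum_k\int_{t_0}^Te_k(s)\,ds,\qquad e_k(s)=\QQ\big[\ell\big(a_k(s)\,|\,\phi(X^k_{s-})\big)\big].
\end{equation}

Fix a set $B$ of cells, and let $\omega_t$ be the configuration of the spikes that fall in $B$ during $(t_0,t]$. Define
\[\HH_t(m)=\sup D(\omega_t,Y).\]
The supremum is over all choices of probes $K_j\in\K_{m_j}$, $j\in I$. Under both $\PP$ and $\QQ$, and given the trajectory, the outputs $Y=(Y_j)$ are independent with laws $K_j(X^j_t,\cdot)$.

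\begin{proposition}\label{hier}
Let $(t,t+h]\subset(t_0,T]$ be an interval during which the neurons recorded by $B$ form a constant set $\Sigma$. Then, for small $h$ and every $m$,
\[\HH_{t+h}(m)\leq(1+h\G_\Sigma)\HH_t(m)+C\sum_kG_k(m)\int_t^{t+h}e_k(s)\,ds+O(h^2).\]
The term $O(h^2)$ may depend on $N$ and $F$, but is uniform in $t$ and $m$.
\end{proposition}

\begin{proof}
Fix probes $K_j\in\K_{m_j}$. By data processing we may take $K_j$ to be the identity when $m_j=\infty$. Let $f$ be the density between the two laws of the resulting observation at time $t+h$, in a version with $\inf F\leq f\leq\sup F$ everywhere. The proof has three parts.

A) \emph{Reduction to one spike.} Without spikes in $(t,t+h]$, the observation would be $Z=(\omega_t,Y)$ with $Y_j\sim K_j(S_hX^j_t,\cdot)$. Note that $D(Z)\leq\HH_t(m)$. With a single spike, of neuron $k$ at time $s$, the outputs would be
\[Y'_k\sim K_k(S_{t+h-s}0,\cdot),\qquad Y'_j\sim K_j(S_hX^j_t+w_j,\cdot)\quad(j\neq k),\]
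where $w_j=e^{-\lambda(t+h-s)}W_{k\to j}$. We generate both $Y$ and $Y'$ from $X_t$, with a coupling chosen below, and put $Z'=(\omega_t,Y')$. Let $g=f(\omega',Y')$, where $\omega'$ is $\omega_t$ with the point $(k,s)$ added if $k\in\Sigma$, and $\omega'=\omega_t$ otherwise. For fixed $(k,s)$ this is a function of $Z'$. Put
\[\varphi=\phi(S_{s-t}X^k_t),\qquad a=a_k(s)\,\varphi/\phi(X^k_{s-}).\]
These are the intensities of $k$ at time $s$ under $\PP$ and $\QQ$, except on an event of probability $O(h)$. By homogeneity, $\QQ[\ell(a|\varphi)]\leq\frac M\delta e_k(s)$.

The entropy of the observation at time $t+h$ is the left side of \eqref{var} evaluated at $f$. All intensities are bounded, so two or more spikes contribute $O(h^2)$ to it. By the compensation formula it equals
\begin{align}\label{expand}
&\QQ[\log f(Z)]-\PP[f(Z)]+1\\
\nonumber&\quad+\sum_k\int_t^{t+h}\Big\{\QQ\Big[a\log\frac g{f(Z)}\Big]-\PP\big[\varphi(g-f(Z))\big]\Big\}ds+O(h^2).
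\end{align}
The first line is at most $D(Z)$, by \eqref{var}. Under each of $\PP$ and $\QQ$, the law of $Z$ is within $O(h)$ in total variation of the law of the observation at time $t+h$. Hence $\PP|f(Z)-f_Z|=O(h)$, and the expression in braces equals $\T(a,\varphi)+O(h)$. It is exactly zero if $k\notin\Sigma$ and $Y'=Y$.

We will show that, up to $O(h)$, the expression in braces is at most
\begin{equation}\label{goal}
\sum_{m'}r_k(m,m')\big(\HH_t(m')-D(Z)\big)+CG_k(m)e_k(s),
\end{equation}
where $r_k(m,m')$ are the rates of the transitions performed by $k$. After substitution in \eqref{expand}, the coefficient of $D(Z)$ is nonnegative for small $h$. So $D(Z)$ can be replaced by $\HH_t(m)$, and the supremum over the probes gives the proposition.

We use Lemma \ref{local} with $\gamma_0=\gamma\1_{m_k\geq1}$. Its hypothesis always holds with some finite $R$, since $\log F$ is bounded. So the value of $R$ matters only when $G_k(m)<\infty$. Note also that the terms of \eqref{goal} with $m'\geq m$ are nonnegative, so their rates may be increased.

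B) \emph{The bound \eqref{goal} under (H1).} Couple the outputs independently over the neurons. Take $Y'_j=Y_j$ if $m_j=0$ or $j\notin O(k)\cup\{k\}$. For $j\in O(k)$ with $1\leq m_j<\infty$, use Lemma \ref{couple}. If $m_k\geq1$, take $Y'_k$ independent of everything else. If $v_k=0$, then $k\notin\Sigma$ and $Y'=Y$, and there is nothing to prove. Assume $v_k=1$.

Let $Z_0$ consist of $\omega_t$ and the outputs outside $O(k)\cup\{k\}$. The conditional laws of the remaining outputs, given any two trajectories, have ratio at most $e^{R/2}$, where
\[R=2L\sum_{j\in O(k)\cup\{k\}}(m_j+1)^2.\]
The same is true for mixtures of these laws. Hence each of $f_Z,f_{Z'},f_{\tilde Z}$ is within a factor $e^{R/2}$ of $f_{Z_0}$. Lemma \ref{local} applies with this $R$, and $1+R\leq CG_k(m)$.

Write $m^{\rm(i)},m^{\rm(ii)},m^{\rm(iii)}$ for the results of the three transitions performed by $k$. By construction,
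\[D(Z')\leq\HH_t(m^{\rm(i)}),\qquad D(\tilde Z)\leq\HH_t(m^{\rm(ii)}).\]

It remains to bound $J(\varphi-\gamma_0)$. Put $\alpha=\delta-\gamma_0$ and $\beta=M-\gamma_0$. Since $\phi$ is nondecreasing, $\varphi-\gamma_0$ is the average over $u\in[0,1]$ of
\[\psi_u=\alpha+(\beta-\alpha)\1\{\varphi-\gamma_0>\alpha+u(\beta-\alpha)\},\]
and each $\psi_u$ is a step function of $X^k_t$ with at most one step. By convexity, $J(\varphi-\gamma_0)\leq\sup_uJ(\psi_u)$.

Let $\alpha'=(1-\eta)\alpha$ and $\beta'=(1+\eta)\beta$. Let $\zeta\in\{\alpha',\beta'\}$ be a new, conditionally independent output with conditional mean $\psi_u$. Each of its values has conditional probability at least $\eta\alpha/(2M)\geq e^{-L}$. Therefore
\[D(\tilde Z,\zeta)\leq\HH_t(m^{\rm(iii)}).\]
For $p,q\in(0,1)$, let $\mathrm{kl}(q|p)$ be the relative entropy between the Bernoulli laws. Then
\begin{equation}\label{sdpi}
\ell\big(q\beta'+(1-q)\alpha'\,\big|\,p\beta'+(1-p)\alpha'\big)\leq\big(\sqrt{\beta'}-\sqrt{\alpha'}\big)^2\,\mathrm{kl}(q|p).
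\end{equation}
Indeed, both sides and their first derivatives in $q$ vanish at $q=p$. The inequality between the second derivatives reads $(\sqrt{\alpha'}+\sqrt{\beta'})^2\leq\alpha'/q+\beta'/(1-q)$, which is the Cauchy--Schwarz inequality. Apply \eqref{sdpi} to the two conditional laws of $\zeta$ given $\tilde Z$. The chain rule and $D(\tilde Z)\geq D(Z)$ give
\[(1+\eta)^2J(\psi_u)\leq(1+\eta)^2\big(\sqrt{\beta'}-\sqrt{\alpha'}\big)^2\big(D(\tilde Z,\zeta)-D(Z)\big).\]
The coefficient on the right equals $\epsilon$ if $m_k=0$, and is always at most $8M\leq\Lambda$. This proves \eqref{goal}.

C) \emph{The bound \eqref{goal} under (H2).} Adding $w$ to a potential turns the success probability $p$ of a bit with parameter $\xi$ into $e^{-\xi w}p+\frac34(1-e^{-\xi w})$. So we can generate $Y'$ from $Y$ as follows. Select each bit at each $j\in O(k)$ independently with probability $1-e^{-\xi w_j}$, and replace the selected bits by independent Bernoulli$(\frac34)$ variables. Draw $Y'_k$ independently of everything else. If $j\neq k$ and $m_j=\infty$, put $Y'_j=Y_j+w_j$.

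The set $\mathcal R$ of selected bits is independent of the trajectory and of $Y$, and its mean size is at most $\sum_jW_{k\to j}m_j$. We condition on $\mathcal R$ in the braces of \eqref{expand}. With probability at least $1-v_k$ we have $k\notin\Sigma$ and $Y'=Y$, and the contribution is zero.

For the other values of $\mathcal R$ we apply Lemma \ref{local}. Since $Z'$ is obtained from $Z$ with independent randomness, $f_{\tilde Z}=f_Z$. Also $D(Z')\leq\HH_t(m^{\rm(i)})$. If $G_k(m)<\infty$, then $Z'$ carries the same information as $Z$ with at most $m_k+|\mathcal R|$ bits deleted, and all success probabilities lie in $[\frac14,\frac34]$. So we can take $R=(m_k+|\mathcal R|)\log3$. After averaging over $\mathcal R$, the last term of Lemma \ref{local} is at most $CG_k(m)e_k(s)$.

Finally, let $\zeta_\xi$ be a new bit with success probability $\psi_\xi=\frac34-\frac12\exp(-\xi S_{s-t}X^k_t)$. Then $(Z,\zeta_\xi)$ is an admissible observation for the state reached by transition (iv). Up to an additive constant, $\varphi=2\int\psi_\xi\,\sigma(d\xi)$. Moreover $\ell(q|p)\leq(q-p)^2/\delta$ for $p,q\geq\delta/2$. The inequalities of Cauchy--Schwarz and Pinsker give
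\begin{align*}
4J(\varphi-\gamma_0)&\leq\frac{16\varsigma}\delta\int\QQ\Big[\big(\QQ[\psi_\xi|Z]-\PP[\psi_\xi|Z]\big)^2\Big]|\sigma|(d\xi)\\
&\leq\frac{8\varsigma}\delta\int\big(D(Z,\zeta_\xi)-D(Z)\big)|\sigma|(d\xi).
\end{align*}
This term is present with probability at most $v_k$, which proves \eqref{goal}.
\end{proof}

\subsection{proof of the inequalities for the spike trains and the semigroup}\label{secend}

\begin{proof}[Proof of Theorem \ref{shearer}]
Assume $H(\QQ|\PP)<\infty$. By data processing we may suppose that $F=d\QQ/d\PP$ depends only on the finitely many cells used by the packing. We may also suppose that $\log F$ is bounded. Indeed, if $F$ is truncated at $1/n$ and $n$ and then normalised, the right side converges as $n\to\infty$, and the left side is lower semicontinuous in total variation.

Choose integers $t_0<T$ such that $(t_0,T]$ contains the time intervals of all these cells, and let $1/h$ be a large integer. For a given $B$, let $\Sigma_n$ be the set of neurons recorded during $I_n=(T-(n+1)h,T-nh]$. Let $m(n)$ be the chain started at $m(0)=0$ whose step from $n$ to $n+1$ has kernel $1+h\G_{\Sigma_n}$, and denote its expectation by $E_B$. We have $\HH_T(0)=H(\QQ_B|\PP_B)$ and $\HH_{t_0}\leq D(X_{t_0})$. Iterating Proposition \ref{hier} gives
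\begin{equation}\label{iter}
H(\QQ_B|\PP_B)\leq D(X_{t_0})+C\sum_{n,k}E_B\big[G_k(m(n))\big]\int_{I_n}e_k(s)\,ds+O(h).
\end{equation}

The chain stays finite, and $\sum_B\theta_B\1_{k\in\Sigma_n}\leq1$ for all $k$ and $n$. By Lemma \ref{lyap}, the numbers $u_n=\max_k\sum_B\theta_BE_B[V(m_k(n))]$ satisfy
\[u_0=0,\qquad u_{n+1}\leq(1-ch)u_n+Ch.\]
Hence $u_n\leq C$. The last assertion of that lemma then gives $\sum_B\theta_BE_B[G_k(m(n))]\leq C$ for all $k$ and $n$. The costs $e_k$ do not depend on $B$. Summing \eqref{iter}, using \eqref{cost} and letting $h\to0$, we obtain
\[\sum_B\theta_BH(\QQ_B|\PP_B)\leq D(X_{t_0})\sum_B\theta_B+C\,H(\QQ|\PP).\]
By the Markov property and \eqref{doeblin}, $\PP[F|X_{t_0}]\to1$ uniformly as $t_0\to-\infty$. Thus $D(X_{t_0})\to0$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
As above, we may assume that $\log(d\nu/d\mu)$ is bounded. Let $\PP$ be stationary and $F=\frac{d\nu}{d\mu}(X_0)$, so that $H(\QQ|\PP)=H(\nu|\mu)$.

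We start with $t=0$. For $A\subset I$, let $\bar A$ consist of $A$ and the neurons with a target in $A$. A neuron $k$ belongs to $\bar A$ only if $A$ meets $O(k)\cup\{k\}$. Hence the weights $\theta_A/(d+1)$ on the sets $\bar A\times\{-n,\dots,0\}$ form a packing. The spikes of $\bar A$ up to time $0$ determine $(X_0^j)_{j\in A}$. Apply Theorem \ref{shearer} and let $n\to\infty$. Since relative entropy is continuous along increasing $\sigma$-fields, we get
\begin{equation}\label{static}
\sum_A\theta_AH(\nu_A|\mu_A)\leq Cd\,H(\nu|\mu).
\end{equation}

Now let $t>0$. On $[0,t]$ the process has the same intensities under $\QQ$ and $\PP$, so $e_k=0$. Use Proposition \ref{hier} with $t_0=0$, $B=\emptyset$ and $h=t/n$. Let $E_A$ refer to the chain with kernel $1+h\G_\emptyset$, started with $m_j=\infty$ on $A$ and $m_j=0$ elsewhere. With $A_n=\{j:m_j(n)\neq0\}$, we obtain
\begin{equation}\label{forward}
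H\big((\nu P_t)_A|\mu_A\big)\leq E_A\big[H(\nu_{A_n}|\mu_{A_n})\big]+O(h).
\end{equation}
Infinite coordinates are never created and disappear at rate $\gamma$, so $\sum_A\theta_AE_A[\1_{m_j(i)=\infty}]\leq(1-\gamma h)^i$. By Lemma \ref{lyap}, the numbers $u_i=\max_k\sum_A\theta_AE_A[V(m_k(i))]$ satisfy
\[u_0=0,\qquad u_{i+1}\leq(1-ch)u_i+Cdh(1-\gamma h)^i.\]
We may assume $c\leq\gamma/2$, and then $u_n\leq Cde^{-ct}$. Consequently
\begin{equation}\label{density}
\sum_A\theta_AE_A[\1_{k\in A_n}]\leq Cde^{-ct}\quad\text{for every }k.
\end{equation}
So the weights $\theta'_{A'}=\sum_A\theta_AE_A[\1_{A_n=A'}]$, divided by $Cde^{-ct}$, form a packing. Sum \eqref{forward} over $A$, apply \eqref{static} to this packing, and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corvar}]
Let $g$ be bounded with $\mu(g)=0$, and let $P_t^*$ be the adjoint of $P_t$ in $L^2(\mu)$. Apply Theorem \ref{main} to $\nu=(1+sg)\mu$ and let $s\to0$. This gives $\|P_t^*g\|_2^2\leq Cd^2e^{-ct}\|g\|_2^2$. The operators $P_t$ and $P_t^*$ have the same norm on centred functions, so the first bound follows. The last assertion follows from it, because $\Var_\mu(f)=\mu(\Var_{P_t}f)+\Var_\mu(P_tf)$.

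Proposition \ref{hier} does not require stationarity. Repeat the derivation of \eqref{forward} with $A=I$ and the initial laws $\frac34\delta_x+\frac14\mu$ and $\frac14\delta_x+\frac34\mu$. By \eqref{density}, their relative entropy at time $t$ is at most $E_I[\1_{A_n\neq\emptyset}]\log3\leq CNde^{-ct}$. Their total variation distance at time $t$ is $\frac12\|P_t(x,\cdot)-\mu\|_{TV}$. Pinsker's inequality gives the second bound, since $d$ is absorbed in $C$ under (H1) and can be taken equal to $N$ under (H2).
\end{proof}

\section{proof of the concentration inequalities}\label{seccon}

\begin{proof}[Proof of Theorem \ref{finner}]
By truncation we may take the $g_i$ bounded. Let $\QQ$ have density proportional to $e^{\sum g_i}$ with respect to $\PP$. The weights $1/r$ on $B_1,\dots,B_n$ form a packing. By Theorem \ref{shearer} and the entropy inequality,
\begin{align*}
\log\PP\big[e^{\sum g_i}\big]&=\sum_i\QQ[g_i]-H(\QQ|\PP)\\
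&\leq\frac1K\sum_i\Big(\QQ[Kg_i]-H(\QQ_{B_i}|\PP_{B_i})\Big)\leq\frac1K\sum_i\log\PP\big[e^{Kg_i}\big].
\end{align*}
For $\mu$, use Theorem \ref{main} at $t=0$ in the same way.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bern}]
There is a numerical constant $C_0$ with the following property: if $\PP[e^{|Y|/b}]\leq2$, then $\log\PP[e^{s(Y-\PP[Y])}]\leq C_0s^2b^2$ for $|s|\leq1/(C_0b)$. Suppose that \eqref{eqfinner} applies to multiples of $n$ such variables. The logarithmic moment generating function of their centred sum is then at most $C_0Kns^2b^2$ for $|s|\leq1/(C_0Kb)$. By Chebyshev's inequality, a deviation of size $u$ has probability at most
\[2\exp\Big(-\frac1{4C_0K}\min\Big\{\frac{u^2}{nb^2},\frac ub\Big\}\Big).\]

The number of spikes in a cell is bounded by a Poisson variable of mean $M$, which gives the first claim.

For the second, let $\tau$ be the time elapsed at $0$ since the last spontaneous atom of $j$. It is exponential with parameter $\delta$, and
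\[|X^j_0|\leq|\kappa|\tau+\sum_{k\neq j}|W_{k\to j}|\,\Pi^k\big((-\tau,0]\times[0,M]\big).\]
The measures $\Pi^k$, $k\neq j$, are independent of $\tau$. Since $e^y-1\leq2y$ on $[0,1]$, the condition on $b$ gives $\mu(e^{|x^j|/b})\leq\PP[e^{\delta\tau/2}]=2$.
\end{proof}

\section{proof of the optimality statements}\label{secsharp}

\begin{proof}[Proof of Proposition \ref{sharp}(a)]
The construction follows von Neumann's restoration of a signal by majority votes \cite{vN}. Put $b=400/\sqrt d$ and assume $b\leq1/100$. The neurons are the pairs $(l,w)$ with $0\leq l\leq n$ and $w\in\{1,\dots,d\}^n$. There is a synapse of weight $1$ from $(l-1,w')$ to $(l,w)$ when $w$ and $w'$ agree outside coordinate $l$. All in- and out-degrees are at most $d$. Take
\[\lambda=0,\qquad\kappa=-d(1+b/2),\qquad\phi=1+b\,\1_{(0,\infty)}.\]

We compare the stationary process with a modified one, in which every atom in the time interval $[-5,0]$ is accepted as a spike. Let $\nu$ be the law of the modified process at time $0$. By Girsanov's formula, $H(\nu|\mu)\leq5N\ell(M|1)\leq N$.

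In both processes the spike train of a neuron is a function of its own Poisson measure and those of its ancestors. The $d$ inputs of a neuron $j$ have disjoint sets of ancestors. Their spike trains are therefore independent of each other and of $\Pi^j$.

Call a neuron \emph{high} at time $s$ if its mean intensity at that time is at least $1+0.9b$, and \emph{low} if it is at most $1+0.1b$. Put $s_0=10^{-3}$. We claim that if all $d$ inputs of $j$ are high throughout $[t-5,t-s_0]$, then $X^j_t>0$ with probability at least $0.9$. Likewise, if they are all low, then $X^j_t<0$ with probability at least $0.9$.

Let $t-\tau$ be the time of the last atom of $\Pi^j$ before $t$. With probability at least $1-b-M/100-e^{-5}>0.97$, this atom is spontaneous and $10s_0\leq\tau\leq5$. Condition on $\Pi^j$ in this event. Then $X^j_t$ is the number of input spikes in $(t-\tau,t]$ minus $d(1+b/2)\tau$. Its mean is at least $0.3\,db\tau$ in the high case and at most $-0.3\,db\tau$ in the low case. Its variance is at most $d(M\tau+M^2\tau^2)\leq7d\tau$. By Chebyshev's inequality it fails to have the sign of its mean with probability at most $7/(0.09\,db^2\tau)<0.05$. This proves the claim.

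In the stationary process, layer $0$ is always low. By induction every layer is always low, so $\mu(x^j>0)\leq0.1$ for all $j$. In the modified process all neurons are high on $[-5,0]$. By induction layer $l$ is high on $[-5,ls_0]$.

At time $t=ns_0/2$, at least half of the neurons therefore satisfy $\nu P_t(x^j>0)\geq0.9$. Pinsker's inequality gives
\[\sum_jH\big((\nu P_t)_{\{j\}}\,\big|\,\mu_{\{j\}}\big)\geq N/2,\qquad\text{while}\qquad H(\nu|\mu)\leq N.\]
Since $t\to\infty$ as $n\to\infty$, no pair $C,c$ works for all these networks.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}(b)]
Take neurons $0,1,\dots,2n$, with $W_{0\to j}=w:=1/(80n)$ for $j\geq1$ and no other synapses. Let $\phi\equiv\delta$, $\kappa=0$ and $\lambda=1$. Both hypotheses hold, with $M=\delta$ and $\varsigma=0$.

Fix $t$, and divide $(we^{-2},we^{-1}]$ into $q$ disjoint intervals of equal length. For each such interval $J$, put
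\begin{gather*}
E_J=\{x^1=\dots=x^n\in J,\ x^{n+1}=\dots=x^{2n}=0\},\\
E'_J=\bigcup_{1\leq i\leq n<j\leq2n}\{e^t(x^i-x^j)\in J\}.
\end{gather*}
The stationary state at time $0$ lies in $E_J$ if three things happen. Neuron $0$ spikes exactly once in $[-3,0]$, at a time $s$ with $we^s\in J$. The last spikes of $1,\dots,n$ lie in $(-3,-2)$. The last spikes of $n+1,\dots,2n$ lie in $(-1,0)$. The spike trains are independent Poisson processes, so $\mu(E_J)\geq c_0/q$ with $c_0>0$ independent of $q$ and $J$.

Since $\sum_J\mu(E'_J)\leq n^2$, we can choose $J$ with $\mu(E'_J)\leq n^2/q$. Let $\nu=\mu(\cdot\,|E_J)$, so that $H(\nu|\mu)\leq\log(q/c_0)$.

With probability $\pi=(1-(1-e^{-\delta t})^n)^2$, there are $1\leq i\leq n<j$ such that neither $i$ nor $j$ spikes in $[0,t]$. The inputs from neuron $0$ cancel in $X^i-X^j$, so in that case $X_t\in E'_J$. By data processing,
\[H(\nu P_t|\mu)\geq\pi\log(q/n^2)-\log2.\]
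Dividing by $H(\nu|\mu)$ and letting $q\to\infty$ completes the proof.
\end{proof}

\end{document}
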